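# Green Simulation at the Current State: Sharp Error Rates for Stationary and Brownian Inputs

Claude

*Autonomous unpublished manuscript*

Green simulation reweights the output of earlier experiments to estimate expected performance at the current state of an input process. The convergence theorem of Feng and Staum concerns a state fixed in advance. We analyze the mixture likelihood ratio (MLR) estimator at the current state, after $n$ experiments of $r$ replications, when outputs do not influence the states. For every stationary state process and outputs bounded by one, its mean squared error is at most $10\sqrt{\tau_n}\,I/(nr)$. Here $I-1$ is the $\chi^2$-information between a state and a simulated vector, and $\tau_n\le n$ is an autocorrelation time. The factor $\sqrt{\tau_n}$ is sharp up to a constant, and ergodicity does not guarantee the rate $1/n$. If $\tau_n$ is bounded, $I$ is finite, and the sampling distributions have no atoms, then MLR is asymptotically minimax over these outputs among all estimators, with risk asymptotic to $I/(nr)$. It is also asymptotically minimax when a driftless Brownian motion in one or two dimensions translates a bounded density with a finite first moment. The rates are then $n^{-1/2}\log n$ and $\log\log n/\log n$, and we find the exact constants.

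CCS Concepts: • **Computing methodologies** → **Modeling and simulation**; • **Mathematics of computing** → **Stochastic processes**

Additional Key Words and Phrases: Likelihood ratio method, multiple importance sampling, minimax estimation, occupation time

## 1 INTRODUCTION

Suppose that a simulation model is run again and again, each time with inputs that describe the world at that moment. Feng and Staum (2017) proposed keeping the old output and reweighting it by likelihood ratios, as one form of what they named *green simulation*. Their main theorem shows that this achieves the canonical Monte Carlo rate when the states are ergodic.

That theorem is about a target state chosen in advance, whereas the user of the model asks about the state that holds now. A fixed target is eventually surrounded by old experiments, but the current state can keep moving to places where few have been run. In this article, we determine the error at the current state and compare it with the least error that any estimator can achieve.

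### 1.1 Settings

At time $n$, a state $X_n$ is observed and $r$ vectors are simulated with likelihood $h(\cdot;X_n)$. A vector $y$ produces the output $F(y)$. The expected performance in state $x$ is $\mu(x)=\int F(y)h(y;x)\,dy$.

Let $\sigma_x^2(x')$ be the variance of $F(Y)h(Y;x)/h(Y;x')$ when $Y$ has likelihood $h(\cdot;x')$. Theorem 5.2 and Corollary 5.3 of Feng and Staum (2017) assume a common support, finite variances, ergodic states with stationary law $\pi$, and $\sigma_x^2\in L_1(\pi)$. For fixed $x$, they show that $nr$ times the conditional variance of the individual likelihood ratio (ILR) estimator tends to $\int\sigma_x^2\,d\pi$. For the mixture likelihood ratio (MLR) estimator, which they recommend, this integral is an asymptotic upper bound.

Their experiments also measure the error in estimating $\mu(X_n)$, once for a stationary autoregression and once for a random walk in log asset values. Their theorem covers neither measurement. We study both kinds of state process.

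### 1.2 Contributions

We first sharpen the fixed-state result. Theorem 3.2 removes the condition $\sigma_x^2\in L_1(\pi)$ and replaces the upper bound for MLR by an exact finite limit $V(x)$.

The main contribution is Theorem 3.4, on the current state of a stationary process. It proves consistency for square-integrable outputs and gives a bound for every $n$, without ergodicity, a common support, or finiteness of $\sigma_x^2(x')$. When the autocorrelation time is bounded and an information integral is finite, $nr$ times the mean squared error tends to $\int V\,d\pi$. For bounded autocorrelation time and atomless sampling distributions, the theorem also gives the minimax constant over bounded outputs, and MLR attains it.

Theorem 4.2 shows that the dependence on the autocorrelation time is sharp. In particular, all the hypotheses of Feng and Staum can hold, with finite information, while the current-state error is nearly as large as $n^{-1/2}$ along a subsequence.

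Theorem 5.1 treats translation families driven by random walks. It gives exact minimax asymptotics for driftless Gaussian steps in one and two dimensions, assuming a bounded density with a finite first moment. For transient walks, it shows that no estimator is consistent uniformly over bounded outputs.

### 1.3 Literature Review

The MLR weights come from Hesterberg (1995) and Veach and Guibas (1995). For a fixed target and finitely many sampling distributions, control variates can improve on them; see Owen and Zhou (2000), Kondapaneni et al. (2019), Kallus et al. (2021), and Huh and Seo (2026). West et al. (2020) treat a continuum of sampling distributions, and $V(x)$ is a stratified form of the variance of their mixture estimator. In the settings of our minimax results, no such refinement lowers the leading term of the worst-case error.

Within green simulation, Feng et al. (2018) study uniform convergence over compact parameter sets, Eckman and Feng (2018) study feedback from outputs to states, and Zhang et al. (2022) recycle samples across scenarios in nested simulation. We know of no earlier exact or minimax asymptotics for a target that is the latest member of a dependent sequence of sampling distributions.

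Related phenomena appear elsewhere. Xie et al. (2023) control cumulative sums of ratios like ours by an envelope of the densities, with a logarithmic factor. Han et al. (2021) show that predicting from the current state of a finite Markov chain is harder without a spectral gap. Our lower bound adapts a standard device, the use of random integrands that mimic noise, together with a beta prior; compare Mathé (1995) and Wang et al. (2017). The appendix uses a last-visit decomposition and generating functions in the tradition of Dvoretzky and Erdős (1951) and Darling and Kac (1957).

## 2 GREEN SIMULATION AT THE CURRENT STATE

The states and the simulated vectors take values in Polish spaces $\mathcal X$ and $\mathcal Y$. Likelihoods are densities with respect to a $\sigma$-finite Borel measure on $\mathcal Y$, written $dy$ and often omitted from integrals. We write $h_x=h(\cdot;x)$, set $0/0=0$, and keep $r\ge1$ fixed.

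- (A1) Given the whole state process, the vectors $Y_k^{(j)}$, for $k\ge1$ and $j\le r$, are independent, and $Y_k^{(j)}$ has likelihood $h_{X_k}$. The measurable function $F$ does not depend on the state.
- (A2) The function $h$ is finite, jointly measurable, and known.
- (A3) The measure $dy$ has no atoms.

Assumptions (A1) and (A2) hold throughout. The first excludes feedback from outputs to later states. Assumption (A3) is used only for lower bounds.

### 2.1 Mixture Likelihood Ratio Estimator

With $H_n=\sum_{k=1}^n h_{X_k}$, the MLR estimator is

$$\widehat\mu_n(x)=\frac1r\sum_{k=1}^n\sum_{j=1}^r\frac{Fh_x}{H_n}\big(Y_k^{(j)}\big).$$

Put $f_n=nFh_x/H_n$ and $Q_n(y,y')=n^{-1}\sum_{k\le n}h_{X_k}(y)h_{X_k}(y')$, and define

$$u_n=\tfrac12\big(f_n(y)-f_n(y')\big)^2Q_n(y,y'),\qquad v_n=\big(f_n(y)^2+f_n(y')^2\big)Q_n(y,y').$$

Clearly $0\le u_n\le v_n$.

**Proposition 2.1.** *Let $x$ be fixed or equal to $X_n$. Suppose that $h_x=0$ wherever $H_n=0$ and that $\int F^2h_x^2/H_n<\infty$. Then $\widehat\mu_n(x)$ is conditionally unbiased given the states, and*

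$$nr\,\mathrm{Var}[\widehat\mu_n(x)\mid X_1,\dots,X_n]=\iint u_n\ \le\ n\int\frac{F^2h_x^2}{H_n}=\frac12\iint v_n. \tag{1}$$

*Proof.* The conditional mean is $\int(Fh_x/H_n)H_n=\mu(x)$. By independence, the left side of (1) is the average over $k$ of the variance of $f_n$ under $h_{X_k}$. A variance is half the mean squared difference of two independent copies, and it is at most the second moment. The last equality uses $\int Q_n(y,y')\,dy'=H_n(y)/n$. □

For $x=X_n$ we have $h_x\le H_n$, so the hypotheses hold whenever $\int F^2h_{X_n}<\infty$. Define the scaled current-state error and its upper bound by

$$R_n(F)=r\,\mathbb E\big[(\widehat\mu_n(X_n)-\mu(X_n))^2\big]\ \le\ A_n(F)=\mathbb E\int\frac{F^2h_{X_n}^2}{H_n}. \tag{2}$$

### 2.2 Minimax Risk

Let $T$ range over all measurable functions of the states, simulated vectors, and outputs of the first $n$ experiments. It may be biased or nonlinear, and it may use $h$ and the law of the states. It learns about $F$ only through the outputs. The scaled minimax risk is

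$$M_n=\inf_T\ \sup_{|F|\le1}\ r\,\mathbb E\big[(T-\mu(X_n))^2\big].$$

By (2),

$$M_n\le\sup_{|F|\le1}R_n(F)\le A_n(1)\le1. \tag{3}$$

Fix a refining sequence $\mathcal P_1,\mathcal P_2,\dots$ of finite partitions that generates the Borel sets of $\mathcal Y$. For a Borel set $C$, write $p_C(x)=\int_Ch_x$.

**Proposition 2.2.** *Under (A3), for every countable Borel partition $\mathcal C$ of $\mathcal Y$ and every $b>0$,*

$$M_n\ \ge\ \frac b{b+1}\,\mathbb E\sum_{C\in\mathcal C}\frac{p_C(X_n)^2}{b/r+\sum_{k\le n}p_C(X_k)}. \tag{4}$$

*Proof.* Let the variables $(1+\theta_C)/2$ be independent and $\mathrm{Beta}(b/2,b/2)$, independently of the states and simulated vectors. First consider an idealized problem. Each replication falling in $C$ returns a fresh random sign with mean $\theta_C$, and the estimand is $\vartheta=\sum_Cp_C(X_n)\theta_C$.

The $\theta_C$ remain independent under the posterior. If $N_C$ replications fall in $C$, then the expected posterior variance of $\theta_C$ is $b/((b+1)(b+N_C))$. The Bayes risk is therefore

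$$\frac b{b+1}\,\mathbb E\sum_C\frac{p_C(X_n)^2}{b+N_C}.$$

Given the states, $N_C$ has mean $r\sum_kp_C(X_k)$. By Jensen's inequality, $r$ times the Bayes risk is at least the right side of (4).

Now fix $T$, which we may truncate to $[-1,1]$. Given $\theta$, let $F$ be constant on each cell of $\mathcal C\vee\mathcal P_j$, with independent signs as values, those inside $C$ having mean $\theta_C$. Couple this to the idealized problem by using the value of $F$ for the first replication in each cell and fresh signs for the others.

The two data sets agree unless two replications share a cell. By (A3), the probability of this tends to zero as $j\to\infty$. Moreover,

$$\mathbb E(\mu(X_n)-\vartheta)^2\le\mathbb E\sum_{D\in\mathcal C\vee\mathcal P_j}p_D(X_n)^2\to0,$$

because the right side is also the probability that two draws share a cell. The losses are bounded, so the average risk of $T$ over this random $F$ tends to its idealized risk. The supremum over $F$ is at least each such average. □

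## 3 CONVERGENCE FOR ERGODIC AND STATIONARY STATES

*Definition 3.1.* For a stationary state process with marginal law $\pi$, the *autocorrelation time* $\tau_n$ is the least $\tau\ge1$ such that

$$\mathrm{Var}\Big[\sum_{i=1}^kg(X_i)\Big]\le k\,\tau\,\mathrm{Var}[g(X_1)]\qquad\text{for all }k\le n\text{ and }g\in L_2(\pi).$$

We use three conditions on the states.

- (C1) There is a probability measure $\pi$ such that $n^{-1}\sum_{k\le n}g(X_k)\to\int g\,d\pi$ almost surely for every real-valued $g\in L_1(\pi)$.
- (C2) The process is stationary, with marginal law $\pi$.
- (C3) The process is stationary and $\sup_n\tau_n<\infty$.

Condition (C1) is implied by the ergodicity assumption of Feng and Staum. For Markov chains, (C3) is the variance bounding property of Roberts and Rosenthal (2008).

Always $\tau_n\le n$. Suppose that a reversible chain has *spectral gap* $\gamma>0$, meaning that its spectrum on mean-zero functions lies in $[-1,1-\gamma]$. On that interval, $1+2\sum_{j=1}^{k-1}(1-j/k)\lambda^j\le2/\gamma$, so the spectral theorem gives

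$$\tau_n\le2/\gamma. \tag{5}$$

Let $\bar h=\int h_x\,d\pi(x)$, and let $\mathrm{Var}_{x'}$ denote variance under $h_{x'}$. Define

$$V(x)=\int\mathrm{Var}_{x'}\!\Big[\frac{Fh_x}{\bar h}\Big]\,d\pi(x'),\qquad I(F)=\iint\frac{F^2h_x^2}{\bar h}\,dy\,d\pi(x),\qquad I=I(1).$$

Thus $I-1$ is the $\chi^2$-divergence of the stationary joint law of a state and its simulated vector from the product of their marginal laws.

We use the following form of Pratt's (1960) lemma. If $0\le u_n\le v_n$, $u_n\to u$ and $v_n\to v$ almost everywhere, and $\int v_n\to\int v<\infty$, then $u_n\to u$ in $L_1$.

### 3.1 A Fixed Target State

**Theorem 3.2.** *Suppose that (C1) holds, $h>0$, and $\int F^2h_x^2/h_{x'}<\infty$ for all $x'$ in a set of positive $\pi$-measure. Then $V(x)<\infty$, $V(x)\le\int\sigma_x^2\,d\pi$, and*

$$\lim_{n\to\infty}nr\,\mathrm{Var}[\widehat\mu_n(x)\mid X_1,\dots,X_n]=V(x)\quad\text{almost surely.}$$

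*If $\{\sigma_x^2(X_n)\}$ is uniformly integrable, then also $nr\,\mathrm{Var}[\widehat\mu_n(x)]\to V(x)$.*

*Proof.* Put $\psi=Fh_x$. Choose a set $B$ with $\pi(B)>0$ on which $\int\psi^2/h_{x'}$ is bounded, and let $N_n$ count the visits to $B$ up to time $n$. Once $N_n>0$, the inequality between arithmetic and harmonic means gives

$$\frac{n\psi^2}{H_n}\le\Big(\frac n{N_n}\Big)^2\,\frac1n\sum_{k\le n}\mathbf 1_B(X_k)\frac{\psi^2}{h_{X_k}}.$$

By (C1) and Fubini's theorem, the following statements hold almost surely. The left side tends to $\psi^2/\bar h$ almost everywhere. The right side tends almost everywhere to $\pi(B)^{-2}\int_B\psi^2/h_{x'}\,d\pi(x')$, and its integral tends to the finite integral of this limit. Pratt's lemma gives $n\int\psi^2/H_n\to\int\psi^2/\bar h<\infty$.

Similarly, $Q_n(y,y')\to\int h_{x'}(y)h_{x'}(y')\,d\pi(x')$ almost everywhere. Hence $u_n$ and $v_n$ converge almost everywhere, to limits with integrals $V(x)$ and $2\int\psi^2/\bar h$. Equation (1) and a second use of Pratt's lemma prove the limit.

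By Jensen's inequality, $V(x)\le\int\psi^2/\bar h-\mu(x)^2\le\int\sigma_x^2\,d\pi$. Finally, the quantities in (1) are at most $\mu(x)^2+n^{-1}\sum_k\sigma_x^2(X_k)$. Uniform integrability therefore allows us to take expectations. □

### 3.2 The Current State

At the current state, $h_{X_n}(y)$ may be large precisely when $H_n(y)$ is unusually small. The next lemma controls this event by averaging over the position of the current time.

**Lemma 3.3.** *Let $Z_1,Z_2,\dots$ be stationary and nonnegative, with mean $m\in(0,\infty)$. Put $S_k=Z_1+\dots+Z_k$ and $m_2=\mathbb EZ_1^2$.*

*(a) $\mathbb E[Z_n^2/S_n]\to0$.*

*(b) If $m_2<\infty$, $\tau\ge1$, and $\mathrm{Var}\,S_k\le k\tau m_2$ for all $k\le n$, then*

$$\mathbb E\frac{Z_n^2}{S_n}\le\frac{10\sqrt\tau}{n}\,\frac{m_2}m.$$

*(c) If the conditions of (b) hold for all $n$ with the same $\tau$, then $n\,\mathbb E[Z_n^2/S_n]\to m_2/m$.*

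*Proof.* For $n=1$, part (b) follows from $m^2\le m_2$. Let $n\ge2$, $\ell=\lfloor n/2\rfloor\ge n/3$, and $t>0$.

Dropping the first $n-k$ terms of $S_n$ and using stationarity gives $\mathbb E[Z_n;S_n\le t]\le\mathbb E[Z_k;S_k\le t]$ for $k\le n$. On every sample path,

$$\sum_{k=\ell+1}^nZ_k\mathbf 1\{S_k\le t\}\le t\,\mathbf 1\{S_\ell\le t\}.$$

Averaging over these values of $k$, of which there are at least $n/2$, yields

$$\mathbb E[Z_n;S_n\le t]\le\frac{2t}n\,\mathbb P(S_\ell\le t). \tag{6}$$

Since $Z_n\le S_n$, it follows that

$$\mathbb E\frac{Z_n^2}{S_n}\le\mathbb E\big[Z_1\min\{1,Z_1/t\}\big]+\frac{2t}n\,\mathbb P(S_\ell\le t). \tag{7}$$

Letting $n\to\infty$ and then $t\to\infty$ proves (a).

For $t\le\ell m/2$, Chebyshev's inequality gives

$$\mathbb P(S_\ell\le t)\le\frac{4\tau m_2}{\ell m^2}. \tag{8}$$

With $t=\ell m/(2\sqrt\tau)$, the right side of (7) is at most $(2/\ell+4/n)\sqrt\tau\,m_2/m$. This proves (b).

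For (c), take $t=\delta n$ with $0<\delta\le m/6$. The variables $(n/S_n)\mathbf 1\{S_n>\delta n\}$ are bounded by $1/\delta$ and tend to $1/m$ in probability. The $Z_n^2$ are identically distributed and integrable, hence uniformly integrable. Therefore

$$n\,\mathbb E[Z_n^2/S_n;\,S_n>\delta n]\to m_2/m.$$

By (6) and (8), the complementary event contributes at most $24\delta\tau m_2/m^2$. Let $\delta\to0$. □

**Theorem 3.4.** *Suppose that (C2) holds and $\int F^2\bar h<\infty$.*

*(a) $R_n(F)\to0$, and for every $n$,*

$$R_n(F)\le\frac{10\sqrt{\tau_n}}{n}\,I(F)\le\frac{10}{\sqrt n}\,I(F). \tag{9}$$

*(b) If (C3) holds and $I(F)<\infty$, then $nr\,\mathrm{Var}[\widehat\mu_n(X_n)\mid X_1,\dots,X_n]-V(X_n)\to0$ in $L_1$, and*

$$\lim_{n\to\infty}nr\,\mathbb E\big[(\widehat\mu_n(X_n)-\mu(X_n))^2\big]=\int V\,d\pi\le I(F). \tag{10}$$

*(c) If (C3) and (A3) hold, then, whether $I$ is finite or infinite,*

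$$\lim_{n\to\infty}nM_n=\lim_{n\to\infty}n\sup_{|F|\le1}R_n(F)=I. \tag{11}$$

*Proof.* For almost every $y$, the mean $\bar h(y)$ of $Z_k=h(y;X_k)$ is finite. Points where it is zero contribute nothing. By (2),

$$R_n(F)\le A_n(F)=\int F(y)^2\,\mathbb E[Z_n^2/S_n]\,dy.$$

The integrand is at most $F^2\bar h$, so Lemma 3.3(a) and dominated convergence give $R_n(F)\to0$. Integrating Lemma 3.3(b) gives (9).

For (b), part (c) of the lemma gives pointwise convergence of $n$ times the integrand, and part (b) supplies a dominating function. Hence

$$nA_n(F)\to I(F). \tag{12}$$

Extend the process to negative times, and relabel $(X_1,\dots,X_n)$ as $(X_{1-n},\dots,X_0)$. This preserves its law and makes the current state $X_0$ for every $n$. By Birkhoff's theorem, backward averages of any $g\in L_1(\pi)$ converge almost surely and in $L_1$. For $g\in L_2(\pi)$, (C3) forces the limit to be $\int g\,d\pi$. Approximation in $L_1$ extends this to all $g\in L_1(\pi)$.

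Take $x=X_0$ in Proposition 2.1. Then $u_n$ and $v_n$ converge almost everywhere with respect to $\mathbb P\otimes dy\otimes dy'$, to limits $u$ and $v$ with $\iint u=V(X_0)$ and $\mathbb E\iint v=2I(F)$. By (1) and (12), $\mathbb E\iint v_n\to2I(F)$. Pratt's lemma on this product space gives $\iint u_n\to V(X_0)$ in $L_1$, which proves (b).

For (c), the upper bound follows from (3) and (12) when $I<\infty$, and is vacuous otherwise. For the lower bound, apply (4) with $\mathcal C=\mathcal P_j$ and the same relabeling. Fatou's lemma gives

$$\liminf_{n\to\infty}nM_n\ge\frac b{b+1}\int\sum_{C\in\mathcal P_j}\frac{p_C(x)^2}{\int_C\bar h}\,d\pi(x).$$

For $\pi$-almost every $x$, the sum is the second moment, under $\bar h$, of the conditional expectation of $h_x/\bar h$ given $\mathcal P_j$. By martingale convergence, it increases to $\int h_x^2/\bar h$. Let $j\to\infty$ and then $b\to\infty$. □

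Under (C3) and (A3), the canonical rate is therefore attainable uniformly over $|F|\le1$ if and only if $I<\infty$. In the worst case, the $nr$ stored replications are asymptotically worth $nr/I$ fresh replications at the current state.

## 4 SHARPNESS OF THE CONDITIONS

In this section, $W_n$ is a stationary process, the $U_n$ are independent uniform variables on $(0,1)$ that are independent of $W$, and $X_n=(W_n,U_n)$. The processes $X$ and $W$ have the same $\tau_n$. Indeed, the residuals $g(X_k)-\mathbb E[g(X_k)\mid W_k]$ are uncorrelated with one another and with all square-integrable functions of $W$.

The construction uses a set $B$ of states that is entered rarely but occupied for a long time. In the long run it supplies many samples, which keeps $I$ small. At time $n$, however, it may not yet have been visited.

**Lemma 4.1.** *Consider a finite or infinite sequence of Borel sets $B_i$, increasing positive integers $n_i$, positive integers $K_i$, and numbers $\eta_i>0$ with $\sum_i\eta_i\le1/6$. Put $\beta_i=\mathbb P(W_1\in B_i)$ and $e_i=\mathbb P(W_1\notin B_i,W_2\in B_i)$, and suppose that*

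$$\beta_i\le\tfrac12,\qquad n_ie_i\le\tfrac18,\qquad K_i^2\le n_i\beta_i. \tag{13}$$

*Then there are positive likelihoods satisfying (A3), and one function $F^*$ with $|F^*|=1$, such that $I\le5/2$ and*

$$R_{n_i}(F^*)\ge M_{n_i}\ge\frac{\eta_i^2K_i}{8n_i}\qquad\text{for every }i.$$

*If the $B_i$ are disjoint, then $\sup_{x'}\sigma_x^2(x')<\infty$ for every $x$ and every bounded $F$.*

*Proof.* Let $\mathcal Y$ consist of disjoint open unit intervals $J_0$ and $J_{ij}$, $1\le j\le K_i$, with Lebesgue measure. Put $\Delta_{ij}=((j-1)/n_i,\,j/n_i]$. For $y\in J_{ij}$, set

$$h(y;w,u)=\eta_i\Big(\mathbf 1\{u\in\Delta_{ij}\}+\frac{\mathbf 1\{w\in B_i\}}{K_i}+\frac1{n_i}\Big).$$

The intervals with index $i$ receive total mass at most $3\eta_i$. Spread the remaining mass, which is at least $1/2$, uniformly over $J_0$.

For $y\in J_{ij}$, we have $\bar h(y)\ge\eta_i\beta_i/K_i$ and, by (13),

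$$\int h(y;x)^2\,d\pi(x)\le3\eta_i^2\big(n_i^{-1}+\beta_iK_i^{-2}+n_i^{-2}\big)\le9\eta_i^2\beta_i/K_i^2.$$

Thus $J_{ij}$ contributes at most $9\eta_i/K_i$ to $I$. The interval $J_0$ contributes at most $1$, so $I\le5/2$.

Now take $n=n_i$. The probability that $W_1,\dots,W_n$ all avoid $B_i$ is at least $1-\beta_i-ne_i\ge3/8$. Intersect this event with $\{U_n\in\Delta_{ij}\}$, which is independent of it and has probability $1/n$. On the intersection, $p_{J_{ij}}(X_n)\ge\eta_i$. Conditionally on it, $\sum_kp_{J_{ij}}(X_k)$ has mean at most $3\eta_i\le1/2$. Equation (4) with $b=1$ and Jensen's inequality give

$$M_n\ge\frac12\cdot K_i\cdot\frac3{8n}\cdot\frac{\eta_i^2}{3/2}=\frac{\eta_i^2K_i}{8n}.$$

Let $F^*$ equal $1$ on the left half and $-1$ on the right half of each interval. Every term of the MLR estimator then has conditional mean zero, so $R_n(F^*)=A_n(1)\ge M_n$.

Finally, suppose that the $B_i$ are disjoint, and fix $x=(w,u)$. Since $K_i/n_i\le n_i^{-1/2}$, the indicators in the definition of $h_x$ vanish for all but finitely many $i$. Every likelihood is at least $\eta_i/n_i$ on $J_{ij}$ and at least $1/2$ on $J_0$. Hence $h_x/h_{x'}$ is bounded uniformly in $y$ and $x'$. □

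**Theorem 4.2.** *The following hold with $X_n=(W_n,U_n)$ and likelihoods that satisfy (A3) and $I\le5/2$.*

*(a) For all integers $K\ge1$ and $n\ge2K^2$, there are a stationary two-state chain $W$ with $\sup_k\tau_k\le16K^2$ and likelihoods for which $M_n\ge K/(288n)$.*

*(b) For every sequence $\epsilon_n\to0$, there are a stationary, irreducible, aperiodic, reversible chain $W$ on a countable set, positive likelihoods, and $F^*$ with $|F^*|=1$ such that*

$$R_n(F^*)\ge M_n\ge\epsilon_nn^{-1/2}\quad\text{for infinitely many }n,$$

*although $\sup_{x'}\sigma_x^2(x')<\infty$ for every $x$ and every bounded $F$.*

*(c) For every stationary reversible chain $W$ that violates (C3), there are likelihoods for which $\limsup_n nM_n=\infty$.*

*Proof.* For (a), let one state have stationary probability $K^2/n$ and exit probability $1/(8K^2)$. Its entrance rate is $1/(8n)$, and the spectral gap is at least $1/(8K^2)$. Apply (5) and Lemma 4.1, with this state as the only set and $\eta_1=1/6$.

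For (b), use the states $0,1,2,\dots$, and put $\beta_i=2^{-i-1}$ for $i\ge1$. The chain moves from $i$ to $0$ with probability $1/(8K_i^2)$, moves from $0$ to $i$ with probability $\beta_i/(4K_i^2)$, and otherwise stays put. It is reversible, with stationary probability $1/2$ at $0$ and $\beta_i$ at $i$. Condition (13) holds with $B_i=\{i\}$ and $n_i=K_i^2/\beta_i$. With $\eta_i=\beta_i/3$, the lemma gives

$$\sqrt{n_i}\,M_{n_i}\ge\eta_i^2\sqrt{\beta_i}/8.$$

The right side does not depend on $K_i$. Choose increasing $K_i$ so large that $\epsilon_{n_i}$ is below it.

For (c), there is no positive spectral gap, by (5). Lawler and Sokal (1988) show that a reversible chain has gap at least $\kappa^2/8$, where

$$\kappa=\inf_{0<\mathbb P(W_1\in B)<1}\ \frac{\mathbb P(W_1\notin B,\,W_2\in B)}{\mathbb P(W_1\in B)\,\mathbb P(W_1\notin B)}.$$

Thus $\kappa=0$. Take $\eta_i=2^{-i}/6$ and $n_0=0$. Successively choose an integer $K_i>\max\{5^i,n_{i-1}\}$, a set $B_i$ with $0<\beta_i\le1/2$ and $e_i\le\beta_i/(16K_i^2)$, and $n_i=\lceil K_i^2/\beta_i\rceil$. Then (13) holds, and $n_iM_{n_i}\ge\eta_i^2K_i/8\to\infty$. □

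In (a), the upper bound (9) is at most $100K/n$ for $|F|\le1$, so the factor $\sqrt{\tau_n}$ is sharp up to a constant. The model in (b) satisfies every hypothesis of the theorem of Feng and Staum, for every target state. Hence their rate does not carry over to the current state, and the exponent $1/2$ in (9) cannot be improved under ergodicity.

Part (c) and Theorem 3.4 give a characterization. For a stationary reversible chain with an added independent uniform coordinate, (C3) is necessary and sufficient for $M_n=O(1/n)$ to hold in every model with $I<\infty$.

## 5 CONVERGENCE FOR RANDOM WALK STATES

Now let $\mathcal X=\mathcal Y=\mathbb R^d$, with Lebesgue measure, and let $h(y;x)=q(y-x)$ for a probability density $q$. The increments of $X_n$ are independent and identically distributed. The walk is *transient* if, started at zero, it visits every bounded set a finite expected number of times. This holds when the steps have a nonzero mean, and for nonsingular Gaussian steps when $d\ge3$.

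In this section and the appendix, $\pi$ denotes the usual constant. For a positive definite step covariance $\Sigma$, put

$$\rho_n=\sqrt{\frac{\Sigma}{2\pi}}\,\frac{\log n}{\sqrt n}\quad(d=1),\qquad\qquad\rho_n=2\pi\sqrt{\det\Sigma}\ \frac{\log\log n}{\log n}\quad(d=2).$$

**Theorem 5.1.** *(a) Suppose that $d\in\{1,2\}$, the steps are $N(0,\Sigma)$, and $q$ is bounded with $\int|y|q(y)\,dy<\infty$. Then*

$$M_n\ \sim\ \sup_{|F|\le1}R_n(F)\ \sim\ \rho_n\int q^2.$$

*(b) If the walk is transient, then $\inf_nM_n>0$ for every density $q$.*

*Proof.* Let $D_j$ be the walk started at $D_0=0$. For a density $g$ and $c\ge0$, define

$$L_n(z)=\sum_{j=0}^{n-1}g(z+D_j),\qquad a_n(g,c)=\mathbb E\int\frac{g(z)^2}{c+L_n(z)}\,dz. \tag{14}$$

The vector $(X_n-X_{n-j})_{j<n}$ has the law of $(D_j)_{j<n}$. Substituting $z=y-X_n$ in (2) gives $A_n(1)=a_n(q,0)$.

Let $q_\delta(z)$ be the average of $q$ over $z+[0,\delta)^d$. For the cube $C=w+[0,\delta)^d$, we have $p_C(x)=\delta^dq_\delta(w-x)$. Apply (4) to a grid of these cubes, and average over translations of the grid by $[0,\delta)^d$. The sum over cubes becomes $\delta^{-d}\int dw$. Together with (3), this yields

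$$\frac b{b+1}\,a_n\Big(q_\delta,\frac b{r\delta^d}\Big)\le M_n\le\sup_{|F|\le1}R_n(F)\le a_n(q,0). \tag{15}$$

For (a), both $q$ and $q_\delta$ are bounded densities with finite first moments. Proposition A.2 gives $a_n(g,c)\sim\rho_n\int g^2$ for each of them and every fixed $c$. Divide (15) by $\rho_n$ and let $n\to\infty$. Then let $b\to\infty$ and $\delta\to0$, using $q_\delta\to q$ in $L_2$.

For (b), let $\kappa<\infty$ be the expected number of visits of $D_j$ to $[-1,1]^d$. By the Markov property at the first visit, the expected number of visits to any translate of the unit cube is at most $\kappa$. For $g=q_1$, Fubini's theorem then gives $\mathbb EL_n(z)\le\kappa$. Taking $b=\delta=1$ in (15) and applying Jensen's inequality gives $M_n\ge\int q_1^2/(2+2\kappa)$. □

## 6 EXAMPLES

The examples below are analytical. The first and third are the models of Feng and Staum (2017).

### 6.1 Catastrophe Bond Pricing

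The state consists of two independent stationary Gaussian autoregressions with coefficients $0.6$ and $0.5$. This chain is reversible, and its Hermite expansion gives spectral gap $0.4$. Hence $\tau_n\le5$.

The loss is compound Poisson, with rate $\lambda\in(2,4)$ and exponential claims of mean $\theta\in(4,6)$. The second moment of a likelihood ratio cannot increase when the list of claims is replaced by its sum. Computing it for the list gives

$$\int\frac{h_x^2}{h_{x'}}\le\exp\Big(\lambda'-2\lambda+\frac{\lambda^2}{\lambda'}\,\frac{\theta'^2}{\theta(2\theta'-\theta)}\Big).$$

This is bounded because $2\theta'-\theta>2$, so $I<\infty$ by Jensen's inequality. The payoff is bounded, and Theorem 3.4(b) applies. Here the order $1/n$ already follows from the uniform bound just displayed. Equation (10) adds the exact constant.

### 6.2 A Mean-Reverting Location Parameter

Let $X_n$ be a stationary Gaussian autoregression of order one with variance $v$, and let $h_x$ be the $N(x,1)$ density. For $F=1$, we have $\sigma_x^2(x')=e^{(x-x')^2}-1$. This is not integrable under the stationary law when $v>1/2$, so the theorem of Feng and Staum does not apply even to a fixed target.

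Condition (C3) holds, and a Gaussian integration gives $I=1+v$. For every $v$, the minimax mean squared error over $|F|\le1$ is therefore asymptotic to $(1+v)/(nr)$, and MLR attains it.

### 6.3 Credit Risk Management

On the logarithmic scale, the two asset values form a random walk with annual drift $(0.105,\,0.08)$. The simulated vector is the state plus an independent return with a fixed density. The walk is transient, so Theorem 5.1(b) applies.

In the worst case over bounded outputs, no method of reuse improves on standard Monte Carlo by more than a constant factor, however many experiments are stored. This statement concerns the worst case. It does not determine the error for the particular loss event simulated by Feng and Staum.

## 7 CONCLUSIONS AND FUTURE RESEARCH

At the current state, the value of old output depends on the information that a simulated vector carries about its state and on how the state process revisits its past. For stationary states, bounded autocorrelation time and finite $I(F)$ give the canonical rate with an exact constant. Ergodicity cannot replace the first condition. In the settings of Theorems 3.4(c) and 5.1(a), the MLR estimator is asymptotically minimax over bounded outputs, which supports the recommendation of Feng and Staum.

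Several questions remain open. Theorem 3.4 assumes a stationary start, and our exact constants for random walks assume Gaussian steps. For transient walks, we have shown that the minimax risk stays positive, but we have not found its limit or an estimator that attains it. Feedback from outputs to states lies outside all of our results.

## APPENDIX

## A VERIFYING THE OCCUPATION ESTIMATE IN THEOREM 5.1

Let $d\in\{1,2\}$, let the steps be $N(0,\Sigma)$, and let $g$ be a bounded density with a finite first moment. For $s\in(0,1)$, let $N$ be independent of the walk, with $\mathbb P(N>j)=s^j$ for $j\ge0$. Write $\varphi_j$ for the density of $D_j$, and set

$$G=\sum_{j\ge1}s^j\varphi_j,\qquad G_0=G(0),\qquad\Phi_\lambda(z)=\mathbb Ee^{-\lambda L_N(z)}.$$

The constants below do not depend on $s$, $\lambda$, or $z$.

**Lemma A.1.** *There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$,*

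$$\Phi_\lambda(z)=\frac1{1+\lambda G_0}+O\Big(\frac{1+|z|}{G_0}\Big).$$

*Proof.* We have $0\le G\le G_0$ and $|\nabla\varphi_j(z)|\le c_1|z|j^{-3/2}e^{-c_2|z|^2/j}$. The bounds with $j>|z|^2$ sum to $O(1)$, and each bound with $j\le|z|^2$ is $O(|z|^{-2})$. Thus $G$ has a Lipschitz constant $c_0$ that does not depend on $s$.

Write $g_j=g(z+D_j)$. Telescoping gives

$$1-e^{-\lambda L_N(z)}=\sum_{j=0}^{N-1}(e^{\lambda g_j}-1)\,e^{-\lambda(g_j+\dots+g_{N-1})}.$$

Put $\Psi=e^{\lambda g}\Phi_\lambda$ and $w=\Psi-\Phi_\lambda=(1-e^{-\lambda g})\Psi$. The Markov property and the memoryless property of $N$ give $1-\Phi_\lambda(z)=\sum_{j\ge0}s^j\,\mathbb Ew(z+D_j)$. Separating the term $j=0$, we obtain

$$\Psi(z)=1-\int G(y-z)w(y)\,dy. \tag{16}$$

Let $m=\int w$, which is at most $\lambda$ because $\Psi\le1$. By (16), $|\Psi(z)-\Psi(0)|\le c_0|z|m$. Since $g$ is bounded and has a finite first moment,

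$$m=\int(1-e^{-\lambda g})\Psi=\Psi(0)\big(\lambda+O(\lambda^2)\big)+O(\lambda m).$$

For sufficiently small $\lambda$, it follows that

$$m=\lambda\Psi(0)\big(1+O(\lambda)\big),\qquad\Psi(z)=\Psi(0)\big(1+O(\lambda|z|)\big). \tag{17}$$

Next, $0\le G_0-G(y)\le\min\{G_0,c_0|y|\}$ and $w\le\lambda g\Psi$. Hence (17) gives

$$\int(G_0-G)w\le\lambda\Psi(0)\int\big(c_0|y|+O(\lambda G_0|y|)\big)g(y)\,dy=\Psi(0)\,O(\lambda+\lambda^2G_0).$$

Equation (16) at $z=0$ now reads $1=\Psi(0)(1+\lambda G_0)(1+O(\lambda))$. Combining this with (17) and $e^{-\lambda g}=1+O(\lambda)$, we find, for small enough $\lambda_0$, that

$$\Phi_\lambda(z)=\frac{1+O(\lambda(1+|z|))}{1+\lambda G_0}.$$

The claim follows because $\lambda/(1+\lambda G_0)\le1/G_0$. □

**Proposition A.2.** *For every fixed $c\ge0$, $a_n(g,c)\sim\rho_n\int g^2$.*

*Proof.* Let $s\uparrow1$. Since $\varphi_j(0)=(2\pi j)^{-d/2}(\det\Sigma)^{-1/2}$,

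$$G_0\sim\big(2\Sigma(1-s)\big)^{-1/2}\quad(d=1),\qquad G_0\sim\frac{-\log(1-s)}{2\pi\sqrt{\det\Sigma}}\quad(d=2). \tag{18}$$

For $g(z)>0$, write

$$\mathbb E\frac1{c+L_N(z)}=\int_0^\infty e^{-\lambda c}\,\Phi_\lambda(z)\,d\lambda.$$

By Lemma A.1 and $e^{-\lambda c}=1+O(\lambda)$, the integral over $(0,\lambda_0]$ equals $(\log G_0+O(1+|z|))/G_0$.

For $\lambda>\lambda_0$, the bound $L_N(z)\ge g(z)$ gives $\Phi_\lambda(z)\le e^{-(\lambda-\lambda_0)g(z)}\Phi_{\lambda_0}(z)$. The remaining integral is therefore $O\big((1+|z|)/(G_0g(z))\big)$. Multiplying by $g(z)^2$ and integrating over $z$ yields

$$(1-s)\sum_{n\ge1}s^{n-1}a_n(g,c)=\frac{\big(\int g^2\big)\log G_0+O(1)}{G_0}. \tag{19}$$

We apply the Tauberian theorem in Feller (1971, Section XIII.5, Theorem 5). If $a_n\ge0$ is monotone, $\alpha>0$, $\mathcal L$ is slowly varying, and $\sum_n a_ns^n\sim(1-s)^{-\alpha}\mathcal L(1/(1-s))$, then $a_n\sim n^{\alpha-1}\mathcal L(n)/\Gamma(\alpha)$.

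By (14), $a_n(g,c)$ is nonincreasing. By (18) and (19), the theorem applies to $a_n(g,c)/\int g^2$. For $d=1$, take $\alpha=1/2$ and $\mathcal L(t)=\sqrt{\Sigma/2}\,\log t$. For $d=2$, take $\alpha=1$ and $\mathcal L(t)=2\pi\sqrt{\det\Sigma}\,\log\log t/\log t$. In both cases, the resulting expression is $\rho_n$. □
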